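# Dropping Independence Can Improve Alignment, but Only Slightly in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

LeJEPA asks for isotropic Gaussian embeddings. Das and Chaudhari argue that the independence of magnitude and direction in this target hurts alignment, and their method PolarReg keeps only the two marginal distributions. We determine the most that this relaxation can gain. Let $A_G$ and $A_P$ be the optimal population alignment losses under the Gaussian and the relaxed target. We allow all measurable encoders into $d\ge3$ dimensions and take the worst case over data with conditionally i.i.d. views.

Our first result is that $A_P\le a\le 1/4$ implies $A_G\le a\exp\big(C(\sqrt{L/d}+L/d)\big)$, where $L=\log(1/a)$. Our second result is a family of examples that attains this bound for every $d$ and $a$, up to the value of the absolute constant $C$. In particular, the largest possible gap $A_G-A_P$ has order $1/\sqrt d$. Our third result is the exact exponent in each fixed dimension. As $A_P\to0$, the worst case is $A_G=A_P^{\theta_d+o(1)}$, with $\theta_d=(d^2-2)/(d^2+2d-4)$.

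## 1. Introduction

A joint-embedding method trains an encoder to give similar embeddings to different views of an image. A constant encoder does this perfectly, so the distribution of the embeddings must be constrained. LeJEPA [1] uses the isotropic Gaussian as its target. Under this target, the magnitude of an embedding follows $\chi_d$, its direction is uniform, and the two are independent.

Das and Chaudhari [2] propose to give up independence. They observe that, for fixed directions, the alignment term prefers small magnitudes on images whose views disagree [2, Proposition B.2]. They also prove that the two marginals alone rule out rank collapse [2, Remark B.4]. Their first argument does not compare optimal encoders, because a Gaussian encoder is free to choose other directions. So it leaves open whether independence raises the optimal loss, and by how much.

To state the question, let a *data model* consist of a random image $x$ and views $v,v'$ that are i.i.d. given $x$. All spaces are standard Borel, and the marginal distribution of $v$ has no atoms, so that Gaussian encoders exist. An encoder is a measurable map $f$ from views to $\mathbb R^d$. Write $u=f(v)$, $u'=f(v')$, $\rho=\|u\|$ and $\hat u=u/\rho$. The alignment loss is

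$$A(f)=\frac1{2d}\,\mathbb E\|u-u'\|^2. \tag{1}$$

With $n$ views per image, the alignment term of LeJEPA has expectation $(1-1/n)A(f)$.

We call $f$ *Gaussian* if $u\sim N(0,I_d)$. We call it *polar* if $\rho\sim\chi_d$ and $\hat u$ is uniform on $S^{d-1}$, with any joint distribution. Let $A_G$ and $A_P$ be the infima of (1) over these two classes. Then $A_P\le A_G\le1$.

**Our first result is a limit on what dropping independence can gain.** Any polar encoder can be converted into an exactly Gaussian one. If its loss is $a\in[e^{-d},1/4]$, the conversion multiplies the loss by at most $1+O(\sqrt{\log(1/a)/d})$ (Secs. 2.2 and 2.3).

**Our second result is that this gain does occur.** We construct data on which every Gaussian encoder is worse than a polar one by a factor $1+\Omega(\sqrt{\log(1/a)/d})$ (Sec. 3.1). Small magnitudes on ambiguous images do not explain the gap, since a Gaussian encoder can have them too. The gap appears when the same images also benefit from unusual directions.

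**Our third result is the exact exponent in every fixed dimension $d\ge3$.** As the loss tends to zero, the ratio $A_G/A_P$ can be unbounded. The worst case is $A_G=A_P^{7/11+o(1)}$ for $d=3$ and $A_G=A_P^{7/10+o(1)}$ for $d=4$ (Secs. 2.4 and 3.2).

All three results concern population optima, with the target imposed on the embedding of a single view. Section 3.3 discusses these restrictions. Earlier work is reviewed in Sec. A, and the proofs are in Sec. B.

## 2. Methods

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, unless a dependence is indicated.

### 2.1. The price of independence

For $0<a\le1$, define the price of independence as

$$\Pi(d,a)=\sup\{A_G/a:\ \text{data models with } A_P\le a\}.$$

**Theorem 1 (The price in all dimensions).** *Let $d\ge3$, $0<a\le1/4$ and $L=\log(1/a)$. Then*

$$c\Big(\sqrt{\tfrac Ld}+\tfrac Ld\Big)\le\log\Pi(d,a)\le C\Big(\sqrt{\tfrac Ld}+\tfrac Ld\Big).$$

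*Moreover, the supremum of $A_G-A_P$ over all data models lies between $c/\sqrt d$ and $C/\sqrt d$.*

**Theorem 2 (The exponent in a fixed dimension).** *Let $d\ge3$ and*

$$\theta_d=\frac{d^2-2}{d^2+2d-4}.$$

*For all $0<a\le1$ and $\varepsilon>0$,*

$$c\,a^{\theta_d}\le a\,\Pi(d,a)\le C_{d,\varepsilon}\,a^{\theta_d-\varepsilon}.$$

The rest of this section explains the upper bounds. Section 3 gives the examples, and Sec. B.7 assembles both theorems.

### 2.2. Magnitudes can hide only part of the view disagreement

Let $D(f)=\frac12\mathbb E\|\hat u-\hat u'\|^2$ be the disagreement between the directions of two views. An encoder can make $A(f)$ smaller than $D(f)$ by shrinking the embeddings that disagree. However, the $\chi_d$ distribution offers few small magnitudes.

**Proposition 1.** *Suppose $\rho\sim\chi_d$ and $A(f)\le a\le1$. For every integer $1\le\lambda\le d/4$,*

$$D(f)\le a\exp\Big(\frac{\log(2/a)}\lambda+\frac{4\lambda}d\Big).$$

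This does not assume that the views of an image share a magnitude.

### 2.3. Uniform directions can be made exactly Gaussian at little cost

After discarding the magnitudes, we need new ones that are independent of the directions. Drawing a fresh magnitude for each view adds about $1/(2d)$ to the loss. This is too much when $a$ is small. The new magnitude must be nearly the same for two views, so we compute it from their directions.

We take $m$ coordinates of the direction in a random basis. We turn them into $m+1$ coordinates by winding an $m$-dimensional torus inside an $(m+1)$-dimensional one. The winding stretches distances by at most $B+1$, and leaves gaps of width only $B^{-m}$. We fill these gaps with noise. The extra coordinate then sets the magnitude of the remaining $d-m$ coordinates.

**Proposition 2.** *Suppose $\hat u$ is uniform on $S^{d-1}$. Let $B\ge2$ and $2\le m\le d/2$ be integers, with $m+1$ divisible by 3. Then*

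$$A_G\le\Big(1+\frac{CB^2m}d\Big)D(f)+\frac{C}{d}B^{-2m}.$$

When $L\le d/4$, we take $B=2$ and $m\approx L$. The relative cost of this step is then $O(L/d)$, which is of lower order than the cost in Proposition 1.

### 2.4. In a fixed dimension, small embeddings are re-encoded from their magnitudes

Near the origin, a small change in an embedding can change its direction completely. To reach the exact exponent, we choose a small radius $r$. Outside this radius we rely on the uniform directions to spread out the new embeddings. Inside it we rely on the $\chi_d$ magnitudes. A random field built from both quantities gives nearly uniform points on a torus, and a smooth correction makes them exactly uniform. Balancing the costs of the two regions gives $\theta_d$.

**Proposition 3.** *Let $d\ge3$ and $\varepsilon>0$. If a polar encoder has $A(f)\le a$, with $0<a\le1$, then $A_G\le C_{d,\varepsilon}\,a^{\theta_d-\varepsilon}$.*

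## 3. Examples

In both examples, a fraction $p$ of the images is *ambiguous*. The other images are *clear*: each is a uniform point of $[0,1]$, and all its views equal that point. The views of the two kinds of images lie in disjoint sets.

### 3.1. Independence is costly when ambiguous images prefer both small magnitudes and special directions

Let $k_1=\lceil d/2\rceil$, $k_2=\lfloor d/2\rfloor$ and $\Lambda=\operatorname{diag}(\frac12I_{k_1},\frac14I_{k_2})$. An ambiguous image is $x\sim N(0,I_d)$. Each of its views is $\Lambda^{1/2}x+(I-\Lambda)^{1/2}\xi$, with a fresh $\xi\sim N(0,I_d)$. So the second block of coordinates is noisier than the first.

**Proposition 4.** *Let $d\ge3$, $0<p\le1/2$ and $\ell=\log(1/p)$. Let $\kappa$ be the mean of a standard normal variable conditioned on its upper tail of probability $p$. In this model,*

$$\frac{A_G}p\ge\frac58-\frac{\sqrt{13}}4\frac\kappa{\sqrt d}-\frac{C\ell}d,\qquad \frac{A_P}p\le\frac58-\frac{\sqrt{18}}4\frac\kappa{\sqrt d}+\frac{C\ell}d.$$

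Here $\kappa$ has order $\sqrt\ell$. An encoder can help the ambiguous images in two ways. It can shrink them, or it can tilt their directions toward the less noisy block. Per standard deviation, the two gains are in the ratio $5:1$.

A polar encoder places these images in the $p$-tail of both variables, and gains $5+1$. A Gaussian encoder must fit them into a single set of Gaussian measure $p$, and gains at most $\sqrt{5^2+1^2}$. It can obtain the gain of 5 by giving them the smallest magnitudes and uniform directions. So magnitudes that track ambiguity are compatible with an exactly Gaussian distribution.

### 3.2. Finitely many ambiguous images attain the exponent

Take $N$ ambiguous images, each of probability $N^{-(d-1)}$. The views of each are uniform on its own copy of $[0,1]$. A Gaussian encoder must spread these views over a set of positive volume. A polar encoder can place them close to the origin, in a narrow cone and a thin shell at the same time.

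**Proposition 5.** *There is an absolute constant $N_0$ such that, for $d\ge3$ and $N\ge N_0$, this model has*

$$A_G\ge e^{-1}N^{-(d^2-2)/d},\qquad A_P\le CN^{-(d^2+2d-4)/d}.$$

### 3.3. The bounds compare targets, and do not cover training

Our polar class is the one analyzed in [2, Remark B.4]. The implementation of PolarReg applies its angular penalty to the mean embedding of several views, and we do not analyze that variant.

The bounds do not address optimization speed, restricted architectures or probing accuracy. They are therefore consistent with the experiments in [2]. Our constants are not explicit, so they give no numerical guarantee at a particular dimension such as $d=256$. We leave open the best constants in Theorem 1, and whether $\varepsilon$ can be removed from Theorem 2.

# Supplementary Material

## A. Related work

The closest work is [2], which introduces the relaxed target and the rearrangement argument. To our knowledge, neither a separation between $A_G$ and $A_P$ nor a general comparison of them was known.

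Our population formulation follows Klindt et al. [3], and the Hermite expansion in Sec. B.5 is the tool they use. Nicollier et al. [4] apply this formulation to other latent geometries. Xu [5] shows that Gaussian matching can force resampled noise into optimal representations. Gao [6, Section 12] gives a task on which an exact Gaussian costs more than a distribution that matches it on a finite frequency grid. Zhao et al. [7] lift normalized embeddings with an independent $\chi_d$ magnitude. Proposition 2 replaces this lift by one that is stable across views. It also applies to the spherical target of [8].

Several of our tools come from other areas:

- Winding a signal around a torus is a classical idea in analog coding [9].
- Hölder maps onto cubes are constructed in [10, 11]. Here we need a prescribed distribution and, in high dimensions, an average distortion close to one.
- Section B.4 uses the principle that rough random fields have regular occupation densities [12]. Its martingale argument is in the style of [13], and its final correction is a perturbative case of the prescribed Jacobian problem [14].
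- The gluing in Lemma B.3 follows the pattern of the classical Zorich map.

## B. Proofs

Let $\sigma$ be the uniform distribution on $S^{d-1}$ and $\gamma=N(0,I_d)$. Let $F_k$ be the distribution function of $\chi_k$, and let $\mathbb T^k=\mathbb R^k/\mathbb Z^k$.

### B.1. Three tools

A *randomized* encoder also receives a random input, drawn independently for each view.

**Lemma B.1 (Reductions).**

*(a) Allowing randomized encoders changes neither $A_G$ nor $A_P$.*

*(b) For every data model and $\tau\in(0,1]$, another data model has optimal losses $\tau A_G$ and $\tau A_P$. Hence $\Pi(d,a)$ is nonincreasing in $a$.*

*(c) In the models of Sec. 3, consider a randomized encoder on the ambiguous views. If $p\cdot\mathrm{law}(\rho)\le\chi_d$ and $p\cdot\mathrm{law}(\hat u)\le\sigma$, it extends to a polar encoder with no loss on clear images. If $p\cdot\mathrm{law}(u)\le\gamma$, it extends in the same way to a Gaussian encoder.*

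*Proof.* (a) Let $f$ be a randomized polar encoder, $m_f=\mathbb E[f\mid x]$ and $h=\mathbb E[m_f\mid v]$. Then $dA(f)=\mathbb E\|f\|^2-\mathbb E\|m_f\|^2$. Choose a function $h_0(v)$ with finitely many values and $\|h-h_0\|_{L^2}\le\eta$.

The distribution of $v$ has no atoms. So there is a deterministic $g$ with the same conditional distribution as $f$ on each level set of $h_0$. Then $g$ and $f$ have the same distribution, and $\mathbb E\langle g-f,h_0\rangle=0$. By convexity,

$$\mathbb E\|m_g\|^2-\mathbb E\|m_f\|^2\ge2\,\mathbb E\langle m_g-m_f,m_f\rangle=2\,\mathbb E\langle g-f,h-h_0\rangle\ge-4\eta\sqrt d.$$

Now let $\eta\to0$. This covers Gaussian encoders too, since the distribution is preserved.

(b) With probability $\tau$, draw an image from the given model. Otherwise draw a view from its marginal distribution, and treat it as an image whose views all equal itself. The distribution of a view is unchanged, and the loss of every deterministic encoder is multiplied by $\tau$.

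(c) Subtract the two measures from $\chi_d$ and $\sigma$, and normalize the remainders. Map the clear views deterministically to the product of these remainders. In the Gaussian case, use the remainder of $\gamma$. ∎

**Lemma B.2 (Quantiles of $\chi_k$).** *Let $Q_k$ be the increasing map that sends $N(0,1)$ to $\chi_k$. Then $Q_k$ is 1-Lipschitz, and for all real $G$,*

$$|Q_k(G)^2-k-\sqrt{2k}\,G|\le C(1+G^2).$$

*Proof.* The density of $\chi_k$ is a standard Gaussian density times a log-concave function. By Caffarelli's theorem [15], the monotone map from $N(0,1)$ to such a distribution is 1-Lipschitz.

Put $Y=(Q_k(G)^2-k)/\sqrt{2k}$. This is a standardized sum of $k$ i.i.d. variables with a finite exponential moment, coupled to $G$ by quantiles. The Komlós–Major–Tusnády quantile inequality [16] gives absolute constants $K,\eta>0$ such that

$$|Y-G|\le K(1+Y^2)/\sqrt k\qquad\text{whenever } |Y|\le\eta\sqrt k.$$

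We may assume $K\eta\le1/2$. In this range $|Y|\le2|G|+2K$, which gives the claim. Outside it, monotonicity gives $|G|\ge\eta\sqrt k/2-K$, so $k\le C(1+G^2)$. The claim then follows from $Q_k(G)\le Q_k(0)+|G|\le\sqrt{2k}+|G|$. ∎

**Lemma B.3 (From the torus to the Gaussian).** *For $k\ge3$, there is a map $\Psi_k:\mathbb T^k\to\mathbb R^k$ that sends the uniform distribution to $N(0,I_k)$. For $U$ uniform on $\mathbb T^k$ and all $y,y'$, it satisfies*

$$\mathbb E\|\Psi_k(y+U)-\Psi_k(y'+U)\|^2\le C_k\operatorname{dist}(y,y')^2.$$

*Proof.* Represent $y$ in $[-\frac12,\frac12)^k$, and fold it to the point $(4|y_i|-1)_i$ of $[-1,1]^k$. There is a bi-Lipschitz map from this cube onto the unit ball that preserves normalized volume [17]. Let $z$ be the image of the folded point, and let $s=\prod_i\operatorname{sign}y_i$. For uniform $y$, the point $z$ is uniform in the ball and $s$ is an independent fair sign. Define

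$$\Psi_k(y)=\frac z{\|z\|}\times\begin{cases}F_k^{-1}(\|z\|^k/2),&s=1,\\ F_k^{-1}(1-\|z\|^k/2),&s=-1.\end{cases}$$

The direction is uniform and the magnitude is an independent $\chi_k$ variable, so the image is Gaussian.

The sign changes only where $\|z\|=1$, and there the two formulas agree. The first is Lipschitz in $z$, because $F_k'(r)$ has order $r^{k-1}$ near zero. For the second, $(1-F_k)/F_k'$ is bounded above the median. So its gradient is at most $C_k\sqrt{\log(2/\|z\|)}/\|z\|$.

Hence $\Psi_k$ is locally Lipschitz off a finite set, and its gradient is square integrable because $k\ge3$. Almost every translate of a shortest segment from $y$ to $y'$ avoids this set. Integrating the gradient along the segment and applying Cauchy–Schwarz proves the bound. ∎

### B.2. Proof of Proposition 1

Write $D=D(f)$. We may assume $D>a$. Let $\tilde{\mathbb E}$ be the expectation after reweighting the pair of views by $\|\hat u-\hat u'\|^2/(2D)$. This weight has mean one, is symmetric in the two views, and is at most $2/D$. We use the identity

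$$\|u-u'\|^2=(\rho-\rho')^2+\rho\rho'\|\hat u-\hat u'\|^2. \tag{2}$$

By (2), symmetry, and two uses of Jensen's inequality,

$$\frac aD\ge\tilde{\mathbb E}\frac{\rho\rho'}d\ge\exp\tilde{\mathbb E}\log\frac{\rho^2}d\ge\Big(\tilde{\mathbb E}(\rho^2/d)^{-\lambda}\Big)^{-1/\lambda}\ge\Big(\frac2a\,\mathbb E(\rho^2/d)^{-\lambda}\Big)^{-1/\lambda}.$$

Finally, $\mathbb E(\rho^2/d)^{-\lambda}=\prod_{j=1}^\lambda(1-2j/d)^{-1}\le e^{4\lambda^2/d}$, since $2j/d\le1/2$. ∎

### B.3. Proof of Proposition 2

**A uniform direction contains independent uniform coordinates.** For $w\in S^{d-1}$, write $w_{\ge i}=(w_i,\dots,w_d)$. For $i\le m$, let $\tau_i(w)\in[0,1]$ be obtained by applying to $w_i/\|w_{\ge i}\|$ its own distribution function under $\sigma$. Let $n=d-m\ge3$, and let $z(w)\in S^{n-1}$ be the direction of $w_{\ge m+1}$.

Under $\sigma$, the variables $\tau_1,\dots,\tau_m,z$ are independent and uniform. Indeed, given the first coordinate of a uniform unit vector, the direction of the remaining coordinates is uniform.

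**Winding produces one more uniform coordinate.** Let $\omega$ be uniform on $[0,1]$, drawn independently for each view. Define $y\in\mathbb T^{m+1}$ by

$$y_0=B\tau_1,\qquad y_j=B\tau_{j+1}-\tau_j\quad(1\le j<m),\qquad y_m=B^{-m}\omega-\tau_m.$$

For $k\in\mathbb Z^{m+1}$,

$$\langle k,y\rangle=\sum_{j=1}^m(Bk_{j-1}-k_j)\tau_j+k_mB^{-m}\omega.$$

So $\mathbb Ee^{2\pi i\langle k,y\rangle}$ vanishes unless $k_j=B^jk_0$ for all $j$. In that case it equals $\mathbb Ee^{2\pi ik_0\omega}$, which vanishes unless $k=0$. Thus $y$ is uniform, and it is independent of $z$.

Fix a shift $U\in\mathbb T^{m+1}$. Apply $\Psi_3$ to each block of three coordinates of $y+U$, and call the result $G=(G_0,\dots,G_m)$. Set

$$\Theta_U(w,\omega)=\big(G_1,\dots,G_m,\ Q_n(G_0)\,z\big)\in\mathbb R^d.$$

For every $U$ and every orthogonal matrix $O$, the randomized encoder $\Theta_U(O\hat u,\omega)$ is exactly Gaussian. We bound its average loss over uniform $U$ and Haar-distributed $O$.

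**A random shift controls the new coordinates.** Fix two inputs $(w,\omega)$ and $(w',\omega')$. By (2) and Lemma B.2,

$$\|\Theta_U-\Theta_U'\|^2\le\|G-G'\|^2+Q_n(G_0)Q_n(G_0')\|z-z'\|^2.$$

For uniform $U$, both $G_0$ and $G_0'$ are standard normal. So the product of the two magnitudes has mean at most $n$. By Lemma B.3,

$$\mathbb E_U\|\Theta_U-\Theta_U'\|^2\le CB^2\|\tau-\tau'\|^2+CB^{-2m}+n\|z-z'\|^2. \tag{3}$$

**A random rotation spreads the disagreement over all coordinates.** Every function $h$ in the Sobolev space $W^{1,2}(S^{d-1})$ satisfies

$$\mathbb E_O\|h(Ow)-h(Ow')\|^2\le\frac{\|w-w'\|^2}{d-1}\,\mathbb E_\sigma\|\nabla h\|^2. \tag{4}$$

To see this, expand $h=\sum_kh_k$ in spherical harmonics. The left side equals $2\sum_k\|h_k\|_{L^2}^2(1-P_k(\langle w,w'\rangle))$, where $P_k$ is the Gegenbauer polynomial with $P_k(1)=1$. On $[-1,1]$ we have $|P_k'|\le P_k'(1)=k(k+d-2)/(d-1)$. Since $\mathbb E_\sigma\|\nabla h\|^2=\sum_kk(k+d-2)\|h_k\|_{L^2}^2$, this gives (4).

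If $w_{\ge i}$ has $j\ge3$ coordinates, then $\mathbb E_\sigma\|w_{\ge i}\|^{-2}=(d-2)/(j-2)$. Also, a coordinate of a uniform point on $S^{j-1}$ has density at most $\sqrt j$. For $i\le m$ we have $j\ge4$, and therefore

$$\mathbb E_\sigma\|\nabla\tau_i\|^2\le\frac{j(d-2)}{j-2}\le2d,\qquad \mathbb E_\sigma\|\nabla z\|^2=\frac{(n-1)(d-2)}{n-2}.$$

These functions are bounded, and locally Lipschitz off a set of codimension at least three. So they lie in $W^{1,2}$.

Since $n(n-1)/(n-2)\le n+3\le d+1$, inequalities (3) and (4) give

$$\mathbb E_{O,U}\|\Theta_U(O\hat u,\omega)-\Theta_U(O\hat u',\omega')\|^2\le(d+CB^2m)\|\hat u-\hat u'\|^2+CB^{-2m}.$$

Average over the views and divide by $2d$. Some pair $(O,U)$ does at least as well as the average, and Lemma B.1(a) removes $\omega$. ∎

### B.4. Proof of Proposition 3

In this subsection, constants may depend on $d$ and $\varepsilon$. We may assume $\varepsilon\le1$. Since $A_G\le1$, we may also assume that $a$ is small. Set

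$$r=a^{(d-2)/(d^2+2d-4)},\qquad g(u)=\frac u{\max(\rho,r)},\qquad t(u)=\min(\rho,r)^d,$$

and measure the distance between two views by

$$\Delta=\|g(u)-g(u')\|^{(d-1)/d}+|t(u)-t(u')|^{1/d}.$$

**The views are close in this distance.** Let $\delta=\|u-u'\|$, so that $\mathbb E\delta^2\le2da$. We have

$$\|g(u)-g(u')\|\le\frac{2\delta}{\max(\rho,r)},\qquad |t(u)-t(u')|\le d\,r^{d-1}\delta\,\mathbf 1\{\min(\rho,\rho')<r\}.$$

The density of $\rho$ at $s$ is at most $Cs^{d-1}$. So $\mathbb P(\rho<r)\le Cr^d$. Since $d\ge3$, also $\mathbb E\max(\rho,r)^{-2(d-1)}\le Cr^{2-d}$. Applying Hölder's inequality to each term of $\Delta$ gives

$$\mathbb E\Delta^2\le Ca^{(d-1)/d}r^{-(d-2)/d}+Ca^{1/d}r^{(d-1)(d+2)/d}\le Ca^{\theta_d}. \tag{5}$$

Our choice of $r$ makes both powers of $a$ equal to $\theta_d$.

**Small cells have small probability.** For $s\in(0,1]$, define

$$\zeta_s(u)=\big(s^{-d/(d-1)}g(u),\ s^{-d}t(u)\big)\in\mathbb R^{d+1}.$$

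For every unit cube $E$,

$$\mathbb P(\zeta_s(u)\in E)\le Cs^d. \tag{6}$$

When $\rho\ge r$, this event confines the uniform direction to a set of diameter $Cs^{d/(d-1)}$. When $\rho<r$, it confines $\rho^d$, which has a bounded density, to an interval of length $s^d$. Each case uses only one marginal.

By the definition of $\Delta$, we also have

$$\min\big(1,\|\zeta_s(u)-\zeta_s(u')\|\big)\le2\Delta/s. \tag{7}$$

**A random field keeps the views close.** Choose the integer $J$ with $4^{-J}\le a<4^{1-J}$. Put $M=2^{\varepsilon J}$ and $s_j=2^{-j}/M$. Let $\psi(\zeta)=\prod_{i=1}^{d+1}\cos(\pi\zeta_i/2)\mathbf 1\{|\zeta_i|\le1\}$. The squares of the integer translates of $\psi$ sum to one. With independent $\xi_{j,n}\sim N(0,I_d)$, define

$$W_j(u)=\sum_{n\in\mathbb Z^{d+1}}\psi(\zeta_{s_j}(u)-n)\,\xi_{j,n},\qquad 0\le j\le J.$$

For each fixed $u$, the vectors $W_j(u)$ are independent and standard Gaussian. With a fresh $\xi\sim N(0,I_d)$ for each view, set

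$$Y=MW_0(u)+\sum_{j=1}^J2^{-j}W_j(u)+2^{-J}\xi\pmod{\mathbb Z^d}.$$

By (7), the mean of $\|W_j(u)-W_j(u')\|^2$ over the fields is at most $C\Delta^2/s_j^2$. The fields are centered and independent. So by (5) and Markov's inequality, with probability at least $2/3$ over the fields,

$$\mathbb E\big[\operatorname{dist}(Y,Y')^2\mid W_0,\dots,W_J\big]\le C(M^4+JM^2)a^{\theta_d}+C4^{-J}\le Ca^{\theta_d-2\varepsilon}. \tag{8}$$

**The output is nearly uniform.** For $-1\le j\le J$, let $q_j$ be the density of $Y$ given $W_0,\dots,W_j$. For each $y$, the sequence $q_j(y)$ is a martingale. The first density $q_{-1}$ is a wrapped Gaussian of variance at least $M^2$, so $|q_{-1}-1|\le1/M$.

For $j\ge0$, the density $q_j$ is an average over $u$ of wrapped Gaussian densities of variance at least $4^{-j-1}$. Each of these is at most $C2^{jd}$. Split the average according to the cube $n+[0,1)^{d+1}$ that contains $\zeta_{s_j}(u)$. By (6), each cube contributes a number between $0$ and $C2^{jd}s_j^d=CM^{-d}$ to $q_j(y)$.

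Given $W_0,\dots,W_{j-1}$, the contribution of a cube depends only on the vectors $\xi_{j,n}$ at its corners. Cubes with the same value of $n$ modulo 2 share no corners. So the contributions form $2^{d+1}$ families of independent variables. If $q_{j-1}(y)\le2$, their conditional variances sum to at most $CM^{-d}$. On this event, Bernstein's inequality in each family gives

$$\mathbb P\big(|q_j(y)-q_{j-1}(y)|>1/M\ \big|\ W_0,\dots,W_{j-1}\big)\le Ce^{-cM^{d-2}}.$$

For large $J$ we have $(J+2)/M\le1$. Considering the first increment that exceeds $1/M$, we get

$$\mathbb P\big(|q_J(y)-1|>(J+2)/M\big)\le C(J+1)e^{-cM}.$$

The noise $2^{-J}\xi$ ensures $\|\nabla q_J\|_\infty\le C2^{(d+1)J}$. Take a union bound over a grid of spacing $2^{-(d+3)J}$. With probability tending to one as $J\to\infty$,

$$\|q_J-1\|_\infty\le(J+3)/M. \tag{9}$$

We now fix fields that satisfy both (8) and (9).

**A smooth correction makes it exactly uniform.** Let $\eta=\varepsilon/(2d+4)$. Interpolating between (9) and the gradient bound gives

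$$\|q_J-1\|_{C^{0,\eta}}\le CJ\,2^{(-\varepsilon(1-\eta)+(d+1)\eta)J}\le CJ\,2^{-\varepsilon J/2},$$

which tends to zero.

Consider the map $h\mapsto\det(I+\nabla^2h)-1$ on mean-zero functions in $C^{2,\eta}(\mathbb T^d)$. Its values lie in $C^{0,\eta}(\mathbb T^d)$. They have mean zero, because $y\mapsto y+\nabla h(y)$ has degree one. Its derivative at zero is the Laplacian, which is an isomorphism between these mean-zero spaces by Schauder theory.

By the inverse function theorem, for large $J$ there is an $h$ with $\det(I+\nabla^2h)=q_J$ and $\|\nabla^2h\|_{\rm op}\le1/2$ everywhere. Then $\phi(y)=y+\nabla h(y)$ is a 2-Lipschitz diffeomorphism of $\mathbb T^d$, and $\phi(Y)$ is exactly uniform.

The randomized encoder $\Psi_d(\phi(Y)+U)$ is Gaussian for every shift $U$. By Lemma B.3 and (8), some shift has loss at most $Ca^{\theta_d-2\varepsilon}$. Apply Lemma B.1(a) and rename $\varepsilon$. ∎

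### B.5. Proof of Proposition 4

We use a standard fact about Gaussian tails. If the distribution of $G$ is at most $1/p$ times $N(0,1)$, then

$$|\mathbb EG|\le\kappa,\qquad\mathbb EG^2\le C\ell. \tag{10}$$

Both quantities are largest when all the mass is placed in the tails. Also, $c\sqrt\ell\le\kappa\le C\sqrt\ell$. All expectations below are conditional on the image being ambiguous.

**The loss of any encoder is bounded below by a quadratic form.** Two ambiguous views are standard Gaussian, with cross-covariance $\Lambda$. Expand the encoder in orthonormal Hermite polynomials, with coefficients $f_\alpha\in\mathbb R^d$. Mehler's formula gives

$$\tfrac12\mathbb E\|u-u'\|^2=\sum_\alpha\Big(1-\prod_i\Lambda_{ii}^{\alpha_i}\Big)\|f_\alpha\|^2.$$

The weight is $0$ on the constant term and $1/2$ on the $k_1$ linear terms of the first block. All other weights are at least $3/4$.

Let $\mathsf P$ be an orthogonal projection of rank $k_1$ whose range contains these $k_1$ linear coefficients. Their squared norms sum to at most $\mathbb E\|\mathsf Pu\|^2$. Hence

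$$\tfrac12\mathbb E\|u-u'\|^2\ge\mathbb E\Big[\tfrac12\|\mathsf Pu\|^2+\tfrac34\|u-\mathsf Pu\|^2\Big]-\|\mathbb Eu\|^2. \tag{11}$$

**A Gaussian encoder can use only one tail.** For a Gaussian encoder, the conditional distribution of $u$ is at most $\gamma/p$. So $\|\mathbb Eu\|\le\kappa$ by (10).

Write $\|\mathsf Pu\|=Q_{k_1}(G_1)$ and $\|u-\mathsf Pu\|=Q_{k_2}(G_2)$. Under $\gamma$, the variables $G_1,G_2$ are independent and standard normal. By Lemma B.2, the bracket in (11) equals

$$\tfrac58d+\tfrac{\sqrt d}4(2G_1+3G_2)+O(1+G_1^2+G_2^2).$$

Apply (10) to $G_1$, $G_2$ and $(2G_1+3G_2)/\sqrt{13}$. Multiplying (11) by $p/d$ proves the bound on $A_G$.

**A polar encoder can use two tails.** For each view, draw independent standard normal variables $G_0,G_1,G_2$, and let $H=(G_2-G_1)/\sqrt2$. Condition both $G_0$ and $H$ to lie in their lower tails of probability $p$. Then $\mathbb EG_0=\mathbb EH=-\kappa$. The variable $V=1+G_0^2+G_1^2+G_2^2$ has mean at most $C\ell$.

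Let $\hat v_1,\hat v_2$ be the directions of the two blocks of the view. Define

$$\rho=Q_d(G_0),\quad X_i=Q_{k_i}(G_i)^2,\quad R_i=\rho\sqrt{\frac{X_i}{X_1+X_2}},\quad u=(R_1\hat v_1,R_2\hat v_2).$$

Without the conditioning, $\rho$ would follow $\chi_d$ and $\hat u$ would be uniform. The two conditioning events are independent. The first affects only $\rho$, and the second affects only $\hat u$. So Lemma B.1(c) extends this encoder to a polar one.

To compute its loss, let $Z=(X_2-X_1)/(X_1+X_2)$. Then $|Z|\le\min(1,C\sqrt{V/d})$. This follows from Lemma B.2 when $V\le cd$, and it is trivial otherwise. Lemma B.2 also gives $|\rho^2-X_1-X_2|\le C(\sqrt{dV}+V)$. Therefore

$$\begin{aligned}R_1^2+R_2^2&=d+\sqrt{2d}\,G_0+O(V),\\ R_2^2-R_1^2&=X_2-X_1+Z(\rho^2-X_1-X_2)=\sqrt{2d}\,H+O(V).\end{aligned} \tag{12}$$

In particular, $|R_i^2-d/2|\le C(\sqrt{dV}+V)$. This implies $|R_i-\sqrt{d/2}|\le C\sqrt V$, and hence $\operatorname{Var}R_i\le C\ell$.

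Put $\lambda_1=1/2$ and $\lambda_2=1/4$. All terms in the Hermite expansion of $\mathbb E\langle\hat v_i,\hat v_i'\rangle$ are nonnegative. Keeping only the linear terms gives

$$\mathbb E\langle\hat v_i,\hat v_i'\rangle\ge\lambda_i(\mathbb E\chi_{k_i})^2/k_i\ge\lambda_i(1-1/k_i).$$

The magnitudes are drawn independently for the two views, and $\mathbb ER_i^2\le d$. So

$$\begin{aligned}\tfrac12\mathbb E\|u-u'\|^2&=\sum_{i=1}^2\Big(\mathbb ER_i^2-(\mathbb ER_i)^2\,\mathbb E\langle\hat v_i,\hat v_i'\rangle\Big)\\&\le\mathbb E\Big[\tfrac58(R_1^2+R_2^2)+\tfrac18(R_2^2-R_1^2)\Big]+C\ell.\end{aligned}$$

By (12), this is at most $\frac58d-\frac34\kappa\sqrt{2d}+C\ell$. Multiply by $p/d$ and apply Lemma B.1(a). ∎

### B.6. Proof of Proposition 5

Write $w=N^{-(d-1)}$ and $p=Nw=N^{-(d-2)}$.

**A Gaussian encoder must spread out the views of each image.** Given one ambiguous image, $u$ has density at most $(2\pi)^{-d/2}/w$. So its differential entropy is at least $\frac d2\log(2\pi)+\log w$. If its covariance has trace $ds$, its entropy is at most $\frac d2\log(2\pi es)$. Thus $s\ge w^{2/d}/e$. Summing over the images,

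$$A_G\ge pw^{2/d}/e=e^{-1}N^{-(d^2-2)/d}.$$

**A polar encoder assigns each image a cap and a shell.** A cap of Euclidean radius $s\le2$ on $S^{d-1}$ has measure at least $\frac12(s/2)^{d-1}$ [18, Lemma 2.3]. So a cap of measure $w$ has radius at most $3/N$. A copy of $S^2$ contains $N$ points at mutual distance at least $c/\sqrt N$. For $N\ge N_0$, there are therefore $N$ disjoint caps of measure $w$.

Give the views of image $i$ a uniform direction in the $i$-th cap. Give them the magnitude $F_d^{-1}(T)$, with $T$ uniform on $[p+(i-1)w,\ p+iw]$. By Lemma B.1(c), this extends to a polar encoder.

All these magnitudes are at most $R=F_d^{-1}(2p)$. Inscribing a cube in a ball shows that $F_d(s)\ge(cs/\sqrt d)^d$ for $s\le\sqrt d$. Since $p^{1/d}\le N^{-1/3}$, for $N\ge N_0$ we get

$$R\le C\sqrt d\,p^{1/d}\le\sqrt{d-1}.$$

The density $F_d'$ increases on $[0,\sqrt{d-1}]$. So $F_d'(s)\ge F_d(s)/s\ge p/R$ at every magnitude $s$ that we use. The magnitudes of one image therefore vary by at most $wR/p=R/N$, and its embeddings have diameter at most $7R/N$. Hence

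$$A_P\le\frac p{2d}\Big(\frac{7R}N\Big)^2\le Cp^{1+2/d}N^{-2}=CN^{-(d^2+2d-4)/d}.\qquad∎$$

### B.7. Proofs of the theorems

**A single image gives a baseline.** In a model with one image, every polar encoder has $A(f)=1-\|\mathbb Eu\|^2/d$. So $A_G=1$. Taking $\rho$ to be a strictly increasing function of $\hat u_1$ gives $\mathbb Eu_1>0$, so $A_P<1$. By Lemma B.1(b), $\Pi(d,a)\ge1$ for all $a\le1$. Moreover, $\log\Pi(d,a)\ge c_d>0$ for all $a\le1/4$.

**Proof of Theorem 2.** The upper bound follows by applying Proposition 3 to polar encoders whose losses approach $A_P$.

For the lower bound, let $\beta=(d^2+2d-4)/d$, so that $\beta(1-\theta_d)=2(d-1)/d\le2$. Take $N=\lfloor a^{-1/\beta}\rfloor$, so that $N^{-\beta}\ge a$. If $N\ge N_0$, Proposition 5 and Lemma B.1(b) give

$$\Pi(d,a)\ge cN^{\beta(1-\theta_d)}\ge c\,a^{\theta_d-1}.$$

If $N<N_0$, then $a^{\theta_d-1}\le N_0^2$, and the bound $\Pi\ge1$ suffices. ∎

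**Proof of the upper bound in Theorem 1.** For $d<12$, the trivial bound $\log\Pi\le L$ suffices. Let $d\ge12$, and apply Proposition 1 with $\lambda=\lfloor\min(\sqrt{dL},d/4)\rfloor$. The infimum of $D(f)$ over polar encoders is then at most $a\exp\big(C(\sqrt{L/d}+L/d)\big)$.

Next, apply Proposition 2 with $m\equiv2\pmod3$, chosen as follows.

- If $L\le d/4$, take $m\in[L,L+3)$ and $B=2$.
- If $L>d/4$, take $m\in[d/4,d/4+3)$ and $B=\lceil e^{2L/d}\rceil$.

In both cases $B^{-2m}\le a$ and $1+CB^2m/d\le e^{C'L/d}$. The additive term is at most $Ca/d$, which is absorbed into the bound.

**Proof of the lower bound in Theorem 1.** Note that $\sqrt{13}/4<0.95$ and $\sqrt{18}/4>1$. So by Proposition 4, there is a $c_0>0$ such that $\log2\le\ell\le c_0d$ implies

$$A_P\le\bar a:=p\Big(\frac58-\frac\kappa{\sqrt d}\Big),\qquad \bar a\ge\frac p2,\qquad A_G\ge\bar a\Big(1+c\sqrt{\frac\ell d}\Big).$$

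For $d\ge(\log2)/c_0$, take $p=\max(2a,e^{-c_0d})$. Then $\bar a\ge a$ and $\ell\ge\min(L/2,c_0d)$. Lemma B.1(b) gives

$$\log\Pi(d,a)\ge c\min\big(1,\sqrt{L/d}\big). \tag{13}$$

The single-image model extends (13) to the finitely many smaller dimensions.

Since $1-\theta_d\ge1/d$, Theorem 2 also gives $\log\Pi(d,a)\ge L/d-C_0$ for an absolute constant $C_0\ge1$. Use this bound when $L/d\ge2C_0$, and use (13) otherwise.

**Proof of the additive statement in Theorem 1.** The lower bound is the case $a=1/4$. For the upper bound, we may assume that $d$ is large. By Lemma B.1(b), we may also assume $A_P\le1/4$, at the cost of a factor of 4. If $A_P=0$, then $A_G=0$ by Theorem 2. Otherwise write $A_P=e^{-L}$. Then

$$A_G-A_P\le e^{-L}\big(e^{CL/\sqrt d}-1\big)\le\frac{CL}{\sqrt d}\,e^{-L/2}\le\frac C{\sqrt d}.\qquad∎$$
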